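\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\renewcommand{\P}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\B}{\mathsf B}
\newcommand{\Lo}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ploss}{\mathsf P_{\rm loss}}

\title{Insensitive Stability Conditions for the Many-Server\\
GI/G/c/K Retrial Queue with Constant Retrial Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability of the GI/G/c/K queue with constant retrial rate is governed by the
loss probability of an auxiliary queue, for which no general formula is known.
We study it when the load $\rho$ is large and $c\approx\rho+\beta\sqrt\rho$
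with $\beta>0$. We assume interarrival times of finite variance, service times
of finite mean and the usual regeneration condition. We obtain two explicit
thresholds for the retrial rate, which involve the service distribution only
through its mean. Above the first, large systems are stable for all service
distributions and all buffers. Below the second, they are unstable for all
service distributions, given a buffer of order at most $\sqrt\rho$. Without a
buffer both thresholds are sharp, and every value between them is the threshold
of some service distribution. They then coincide if and only if the interarrival
time has coefficient of variation one. The proof rests on an asymptotic
comparison theorem for nearly critical GI/G/c/K loss systems, uniform over all
service distributions. It says that multiplying the variability of the input by
$z\ge1$ costs no more than dividing the size of the system by $z$. For the
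GI/G/c/c system in this regime, it shows that the possible loss probabilities
asymptotically fill the interval between Erlang's formula and Hayward's formula
for constant service.

\medskip\noindent
\textbf{Key-words:} Retrial Queue, Constant Retrial Rate, Renewal Input,
Insensitivity, Erlang Formula, Hayward Approximation
\end{abstract}

\section{Introduction}

Jobs arrive at a primary queue with $c$ identical servers and room for $K\ge c$
jobs in total. The interarrival times are i.i.d.\ copies of $\tau/\lambda$,
where $\tau>0$ has distribution $F$ with mean $1$ and variance $a^2<\infty$.
Admitted jobs are served in order of admission. Their service times are i.i.d.\
copies of $S\ge0$, with distribution $G$ and mean $1/\mu\in(0,\infty)$. A job
that finds no room goes to an orbit. While the orbit is not empty, it sends one
job back at each point of a Poisson process of rate $\mu_0$, and that job
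returns to the orbit if it is blocked again. We put $\rho=\lambda/\mu$.

The model goes back to Fayolle \cite{F86}, and Markovian multiserver versions
were treated in \cite{AGN01}. Avrachenkov and Morozov \cite{AM} proved, under a
regeneration assumption, that the general system is stable if
\begin{equation}\label{AM}
(\lambda+\mu_0)\Ploss<\mu_0 .
\end{equation}
Here $\Ploss$ is the loss probability of the primary queue fed by the renewal
input together with an independent Poisson input of rate $\mu_0$. Criteria for
regenerative inputs are given in \cite{Af}.

For Poisson input and $K=c$, $\Ploss$ is given by Erlang's formula \cite{Sev}
\[
\B(c,n)=\frac{n^c/c!}{\sum_{j\le c}n^j/j!},\qquad n=\frac{\lambda+\mu_0}{\mu}.
\]
As observed in \cite{AM}, condition \eqref{AM} is then insensitive to the shape
of $G$. For renewal input, insensitivity fails, and more regular service can
increase blocking \cite{Wo77}. There is also no general formula with which to
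check \eqref{AM}. We therefore ask which retrial rates stabilize the system
\emph{whatever the service distribution}, and how far the stability boundary can
move when only the shape of $G$ changes.

We treat these questions for many-server systems in the square-root
(Halfin--Whitt) regime, and answer them exactly when $K=c$
(Theorem~\ref{thm:stab}). The main step is a comparison between two GI/G/c/K
loss systems that have the same service distribution but different inputs and
sizes (Theorem~\ref{thm:comp}). Its error terms do not depend on $G$. Thus $G$
may have atoms or infinite variance, and it may change with $c$ in any way.

The comparison also bears on an old question of teletraffic theory. Blocking
with non-Poisson input is commonly estimated by Hayward's approximation
$\B(c/z,n/z)$, where $z$ is the peakedness of the traffic \cite{Fr80}. In heavy
traffic one takes
\[
z=1+(a^2-1)\,\mu\int_0^\infty\P(S>x)^2\,dx,
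\]
which lies between $1$ and $a^2$; see \cite{W84,LW14}, and \cite{W04} for finite
buffers. The limit theorems behind these approximations concern exponential
service \cite{Bo76} and its mixture with an atom at zero \cite{W05}. For a fixed
general $G$, there are diffusion limits over finite horizons with an infinite
buffer \cite{Re09,PR10} and fluid limits for the loss system \cite{WC26}. These
do not give the stationary loss probability to the precision that \eqref{AM}
requires. We do not claim that Hayward's formula is exact for each $G$. We prove
that, as $G$ varies, the true loss probability asymptotically has the same range
as Hayward's formula (Theorems~\ref{thm:erl} and~\ref{thm:sharp}).

The proof does not pass through a limit process. We couple the system of
interest with a system $z$ times smaller, and compute the conditional
expectation of the losses of the small system given the data of the large one.
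We then let the large system deliberately reject $z$ times that many jobs. With
slightly more capacity, it almost never overflows. Since deliberate rejections
cannot increase the throughput, this bounds its loss probability. The idea of
viewing a bursty system as $z$ smaller ones is Fredericks' explanation of
Hayward's formula \cite{Fr80}. We also use a coupling of the type introduced by
Sonderman \cite{So79}, and Reed's decomposition of the queue length around the
infinite-server queue \cite{Re09}, with the term for lost jobs that appears in
\cite{WC26}.

Section~2 states the main results and proves the comparison theorem. Section~3
applies it to particular primary queues and derives the stability thresholds.
Section~4 concludes.

\section{Stability analysis}

\subsection{The auxiliary system and the main results}

An \emph{$F$-input} is the superposition of a renewal process, whose intervals
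(including the first) are distributed as $\tau/\lambda$, and an independent
Poisson process of rate $\mu_0\in[0,\lambda]$. Its \emph{rate} and
\emph{variability} are
\[
\Lambda=\lambda+\mu_0,\qquad v=\frac{\lambda a^2+\mu_0}{\Lambda}.
\]
Thus $z_-\le v\le z_+$, where
\[
z_-=\min(1,a^2),\qquad z_+=\max(1,a^2).
\]
Feed such an input $A$ into an initially empty queue with $c$ servers and
capacity $K$, in which blocked jobs are lost. Let $R(t)$ be the number of losses
by time $t$, and put
\[
\Lo(A;c,K)=\limsup_{t\to\infty}\frac{\E R(t)}{\Lambda t}.
\]
The real number $n=\Lambda\,\E S$ is the \emph{load} of this loss system.

We call the retrial queue \emph{stable} if it is positive recurrent in the sense
of \cite{AM}: from any initial state some new arrival finds the whole system
empty w.p.1, and the mean time between such arrivals is finite. We call it
\emph{unstable} if, starting empty, its orbit size satisfies
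$\liminf_{t\to\infty}N(t)/t>0$ w.p.1. We use the following facts from
\cite[Section~2 and Theorem~1]{AM}. Suppose that
\begin{equation}\label{reg}
\P(\tau/\lambda>S)>0 .
\end{equation}
Then the auxiliary loss system is positive recurrent, and
$R(t)/(\Lambda t)\to\Ploss$ w.p.1 and in mean, so that $\Ploss=\Lo(A;c,K)$.
Moreover, \eqref{AM} implies stability. Condition \eqref{reg} holds for every
$G$ if $F$ has unbounded support. We need it only for statements about the
retrial queue.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution
function, and put
\[
h(x)=\frac{\varphi(x)}{\Phi(x)},\qquad
H_z(x)=\sqrt z\,h\Bigl(\frac x{\sqrt z}\Bigr)\quad(z>0),\qquad
H_0(x)=\max(-x,0).
\]
We have $h'=-h\,(x+h)\in(-1,0)$, and $h(x)+x\to0$ as $x\to-\infty$. Hence, for
$\beta>0$ and $z\ge0$, the equation
\begin{equation}\label{root}
H_z(\beta-\theta)=\theta
\end{equation}
has a unique root $\theta_z(\beta)\ge0$. The left side is larger than the right
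side below the root and smaller above it. For a standard normal $\xi$,
\[
h(x)-xh'(x)=h(x)\,\E[(x-\xi)^2\mid\xi<x]>0 .
\]
So $H_z(x)$ and $\theta_z(\beta)$ are strictly increasing in $z$, and they are
also continuous in $z$. For $z=1$, equation \eqref{root} is known from Markovian
systems with slow retrials \cite{AJL13,JL13}.

\begin{thm}\label{thm:stab}
Fix $F$ with variance $a^2<\infty$, and fix $\beta,\theta>0$ and $\gamma\ge0$.
Consider a sequence of retrial queues with
\[
\rho\to\infty,\qquad\frac{c-\rho}{\sqrt\rho}\to\beta,\qquad
\frac{\mu_0}{\mu\sqrt\rho}\to\theta .
\]
The capacity $K$ and the service distribution may vary arbitrarily along the
sequence, subject to \eqref{reg}.
\begin{itemize}
\item[(i)] If $\theta>\theta_{z_+}(\beta)$, then all but finitely many of the
systems are stable.
\item[(ii)] If $\limsup(K-c)/\sqrt\rho\le\gamma$ and
$\theta<\theta_{z_-}(\beta+\gamma)$, then all but finitely many are unstable.
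\item[(iii)] Let $K=c$ and fix $p\in(0,1)$. Let $S=1/(p\mu)$ with probability
$p$ and $S=0$ otherwise, and put $z=1+p(a^2-1)$. Then all but finitely many of
the systems are stable if $\theta>\theta_z(\beta)$, and unstable if
$\theta<\theta_z(\beta)$.
\end{itemize}
\end{thm}

As $p$ varies, the thresholds in (iii) take every value strictly between
$\theta_{z_-}(\beta)$ and $\theta_{z_+}(\beta)$. So for $K=c$ and $\gamma=0$
neither (i) nor (ii) can be improved, and the stability boundary is
asymptotically insensitive if and only if $a=1$. For example, when $\beta=1$ and
$a^2=4$ the threshold ranges from about $0.52$ to about $3.26$.

Theorem~\ref{thm:stab} is derived in Section~3 from the next result.

\begin{thm}\label{thm:comp}
Fix distributions $F,F'$ on $(0,\infty)$ with mean $1$ and finite variance, and
fix $M\ge1$ and $\varepsilon>0$. Let $A$ be an $F$-input with rate $\Lambda$ and
variability $v$. Let $A'$ be an $F'$-input with rate $\Lambda/z$ and variability
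$v'$. Let the jobs of both inputs have the same service distribution $G$, and
put $n=\Lambda\,\E S$. Assume that
\begin{equation}\label{zcond}
1/M\le z\le M,\qquad v\le zv',\qquad
\text{and either $z\ge1$ or $S$ is constant.}
\end{equation}
Let the positive integers $c\le K$ and $c'\le K'$ satisfy
\begin{equation}\label{ccond}
|zc'-n|,\ |zK'-n|\le Mn^{3/5},\qquad c\ge zc'+\Delta,\qquad K\ge zK'+\Delta .
\end{equation}
\begin{itemize}
\item[(a)] If $\Delta=\varepsilon\sqrt n$ and $n\ge n_0(F,F',M,\varepsilon)$,
then
\[
\Lo(A;c,K)\le\Lo(A';c',K')+\varepsilon/\sqrt n .
\]
\item[(b)] Suppose that $F$ and $F'$ have finite moments of all orders, and let
$\alpha>0$. If $\Delta=n^{2/5+\varepsilon}$ and
$n\ge n_0(F,F',M,\varepsilon,\alpha)$, then
\[
\Lo(A;c,K)\le\Lo(A';c',K')+n^{-\alpha}.
\]
\end{itemize}
In both cases $n_0$ does not depend on $G$.
\end{thm}

We first prove three lemmas, then (b), and then (a).

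\subsection{Controlled queues}

Let jobs arrive at times $t_1<t_2<\cdots$ with service times $S_1,S_2,\ldots$.
Let $(\cH_j)$ be a filtration such that all arrival times are
$\cH_0$-measurable, and $S_j$ is $\cH_j$-measurable, independent of $\cH_{j-1}$
and distributed as $G$. A \emph{controlled $(c,K)$-queue} starts empty and
serves admitted jobs in order of arrival. It must reject a job that finds $K$
jobs present, and it may reject other jobs as well. The admission indicator
$I_j$ must be $\cH_{j-1}$-measurable. The time $s_j$ at which an admitted job
starts service is then $\cH_{j-1}$-measurable too. At equal times, departures
precede arrivals. The loss system is the controlled queue that rejects only when
it must.

\begin{lem}\label{lem:greedy}
Let $c_1\le c$ and $K_1\le K$. Any controlled $(c_1,K_1)$-queue can be coupled
with the $(c,K)$ loss system with the same arrival times so that, at every time,
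the loss system has admitted at least as many jobs. In particular,
$\Lo(A;c,K)$ is nonincreasing in $c$ and in $K$.
\end{lem}

\begin{proof}
Let $\hat S_i$ be the service time of the $i$th job admitted by the controlled
queue. Extend this sequence by independent copies if it is finite. Since
admissions are predictable, the $\hat S_i$ are i.i.d.\ and independent of
$\cH_0$. Give the service time $\hat S_i$ to the $i$th job admitted by the loss
system. This system then has the correct law.

We show by induction that the $i$th admission and the $i$th service start occur
no later in the loss system. Suppose this holds for smaller indices. Then each
of the first $i-1$ admitted jobs also departs no later there. At the $i$th
admission to the controlled queue, at most $K_1-1$ of these jobs remain in it,
so at most $K-1$ remain in the loss system. The loss system therefore makes its
$i$th admission at that moment, unless it has already done so. The same argument
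with $c_1$ and $c$ applies to the $i$th service start.
\end{proof}

\begin{rem}\label{rem:unst}
Under \eqref{reg}, the strict reverse of \eqref{AM} implies instability. Indeed,
the primary queue of the retrial system is a controlled queue for the auxiliary
input: it discards the Poisson points that occur while the orbit is empty. The
orbit size is the number of renewal arrivals minus the number of admissions. So
Lemma~\ref{lem:greedy} gives, w.p.1,
\[
\liminf_{t\to\infty}N(t)/t\ge\lambda-(\lambda+\mu_0)(1-\Ploss)
=(\lambda+\mu_0)\Ploss-\mu_0 .
\]
\end{rem}

We will often use the following inequality. Let $Y_j$ be adapted indicators with
conditional means $y_j$, of which finitely many are nonzero, and let
$\sigma_j=\pm1$ be predictable. For each $0<\delta\le1$,
\begin{equation}\label{conc}
\Bigl|\sum_j\sigma_j(Y_j-y_j)\Bigr|\le\delta\sum_jy_j+\frac\zeta\delta,
\qquad\text{where }\zeta\ge0,\quad\E e^\zeta\le3 .
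\end{equation}
This holds because $e^{\pm\delta}-1\mp\delta\le\delta^2$, so that both processes
$\exp\{\pm\delta\sum\sigma_j(Y_j-y_j)-\delta^2\sum y_j\}$ are supermartingales.

For a controlled queue, let $Q(t)$ be the number of jobs present and
$q(t)=(Q(t)-c)^+$ the number waiting, with $q(t)=0$ for $t<0$. Put
$\bar G(x)=\P(S>x)$, $G*q(t)=\int q(t-x)\,G(dx)$, and
\[
X(t)=\sum_{t_j\le t}\one\{S_j>t-t_j\},\qquad
\Pi(t)=\sum_{t_j\le t}(1-I_j)\,\bar G(t-t_j).
\]
Here $X$ is the infinite-server queue, and $\Pi$ measures the relief due to past
rejections.

\begin{lem}\label{lem:dec}
For every fixed $t\ge0$ and $0<\delta\le1$,
\[
\bigl|Q(t)-X(t)+\Pi(t)-G*q(t)\bigr|
\le\delta\,\Pi(t)+\delta(K-c)+\frac{\zeta_1+\zeta_2}\delta,
\]
where $\zeta_i\ge0$ and $\E e^{\zeta_i}\le3$.
\end{lem}

\begin{proof}
An admitted job with $t_j\le t$ is present at time $t$ if and only if
$S_j>t-s_j$. Hence
\[
Q(t)=X(t)-\sum_{t_j\le t}(1-I_j)\one\{S_j>t-t_j\}
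+\sum_{t_j\le t}I_j\one\{t_j\le t-S_j<s_j\}.
\]
Given $\cH_{j-1}$, the conditional means of the terms of the first sum add up to
$\Pi(t)$. Those of the second sum add up to $G*q(t)\le K-c$. Apply \eqref{conc}
to each sum.
\end{proof}

\subsection{Approximation of the input}

We need a Gaussian approximation of the input whose error does not grow with the
position of the time interval.

\begin{lem}\label{lem:gauss}
Let $F$ have finite moments of all orders. Let $A$ be an $F$-input with rate
$\Lambda$ and variability $v$, and let $b>0$. Denote by $N_l$ the number of
arrivals in the window $[lb,(l+1)b)$. Then $A$ can be constructed together with
i.i.d.\ standard normal variables $\xi_0,\xi_1,\ldots$ so that, for all $p\ge2$
and $0\le j<k$,
\[
\Bigl\|\sum_{l=j}^{k-1}\bigl(N_l-\Lambda b-\sqrt{v\Lambda b}\;\xi_l\bigr)
\Bigr\|_p\le C(p,F)\,(1+\Lambda b)^{1/4}\sqrt{k-j}.
\]
\end{lem}

\begin{proof}
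First let $\mu_0=0$, and rescale time so that $\lambda=1$. Let $O_l$ be the
distance from $lb$ to the first arrival at or after $lb$. By Lorden's bound
$\E O_l^p\le\frac{p+2}{p+1}\E\tau^{p+1}$ \cite{Lo70}, we have $\|O_l\|_p\le C$.
Draw the interarrival intervals that begin in window $l$ from a separate
i.i.d.\ sequence $\tau_{l,1},\tau_{l,2},\ldots$. Given the earlier windows,
$N_l$ is a stopping time for this sequence. Also $\|N_l\|_p\le C(1+b)$, and
\begin{equation}\label{Nl}
N_l-b=\sum_{i\le N_l}(1-\tau_{l,i})+O_{l+1}-O_l .
\end{equation}
For centred i.i.d.\ variables $Z_i$ and a stopping time $T$, one has
\cite[Chapter~1]{Gut}
\begin{equation}\label{stopped}
\Bigl\|\sum_{i\le T}Z_i\Bigr\|_p\le C_p\|Z_1\|_p\|T\|_{p/2}^{1/2}.
\end{equation}
Hence $\|N_l-b\|_p\le C\sqrt{1+b}$.

By Skorokhod embedding \cite[Appendix~I]{HH}, we may take
\[
\sum_{i\le m}(1-\tau_{l,i})=W_l(T_{l,m}),\qquad m\ge0.
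\]
Here the $W_l$ are independent Brownian motions, and the stopping times
$T_{l,m}$ have i.i.d.\ increments with mean $a^2$ and finite moments of all
orders. Applying \eqref{stopped} to these increments, after centring, gives
$\|T_{l,N_l}-a^2b\|_p\le C\sqrt{1+b}$.

The variables $D_l=W_l(T_{l,N_l})-W_l(a^2b)$ are martingale differences in $l$.
By the Burkholder--Davis--Gundy inequality,
\[
\|D_l\|_p\le C\|T_{l,N_l}-a^2b\|_{p/2}^{1/2}\le C(1+b)^{1/4}.
\]
Burkholder's inequality then gives
$\|\sum_{l=j}^{k-1}D_l\|_p\le C(1+b)^{1/4}\sqrt{k-j}$. Put
$\xi_l=W_l(a^2b)/(a\sqrt b)$; if $a=0$, take any i.i.d.\ standard normal
sequence. Summing \eqref{Nl} over $l$ proves the claim, since the terms $O_l$
telescope.

In general, apply this independently to the renewal and Poisson components. Then
add the two Gaussian terms, whose variances sum to $v\Lambda b$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:comp}(b)}

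We may assume that $\varepsilon<1/10$ and that $n$ is large. Rescale time so
that $\Lambda=1$ and $\E S=n$. By Lemma~\ref{lem:greedy} we may take
$c=\lceil zc'+\Delta\rceil$ and $K=\lceil zK'+\Delta\rceil$. Then both $K-c$ and
$K'-c'$ are $O(n^{3/5})$. Put
\[
b=\lceil n^{2/5}\rceil,\qquad\delta=n^{-1/5+\varepsilon/2},\qquad
\eta=n^{2/5+\varepsilon/2}=n^{-\varepsilon/2}\Delta .
\]

We write $O_*(y)$ for a random variable whose $L^p$ norm is at most $C_py$ for
every $p$. The constants may depend on $F,F',M,\varepsilon$, but not on $G$,
$n$ or time. Conditional expectation preserves such bounds. A deterministic
quantity is \emph{negligible} if it is $O(n^{-\alpha})$ for every $\alpha$, with
the same uniformity. Primes refer to the $(c',K')$ loss system fed by $A'$.

\medskip\noindent\emph{Step 1: the coupling.}
Put $\chi=\sqrt{v/(zv')}\le1$, with $\chi=0$ if $v=0$. Take independent i.i.d.\
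standard normal sequences $\xi,\xi''$, and set
$\xi'=\chi\xi+\sqrt{1-\chi^2}\,\xi''$. Using independent extra randomness, draw
$A$ given $\xi$ and $A'$ given $\xi'$ from the joint laws of
Lemma~\ref{lem:gauss}, both with windows of length $b$. In particular,
\begin{equation}\label{counts}
N_l=b+O_*(\sqrt b),\qquad zN'_l=b+O_*(\sqrt b).
\end{equation}

Take an independent i.i.d.\ array $(S_{l,i})_{l\ge0,\,i\ge1}$ with distribution
$G$. The $i$th job of $A$ in window $l$ has service time $S_{l,i}$. If $z\ge1$,
the $i$th job of $A'$ in window $l$ has service time
\[
S'_{l,i}=S_{l,J_{l,i}},\qquad J_{l,i}=\lceil z(i-U_l)\rceil,
\]
where the $U_l$ are further independent uniform variables on $(0,1)$. The
indices $J_{l,1},J_{l,2},\ldots$ are distinct, and each positive integer occurs
among them with probability $1/z$. Thus the $S'_{l,i}$ are i.i.d.\ and
independent of $A'$. If $z<1$, then $S$ is constant and there is nothing to
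choose.

Let $\cF$ be generated by $\xi$, $A$ and the array. For a quantity $Y'$ of the
second system, write
\[
\langle Y'\rangle=z\,\E[Y'\mid\cF].
\]
This is an integral over the remaining independent variables, so it commutes
with convolution by $G$.

\medskip\noindent\emph{Step 2: the control.}
Let $R'_l$ be the number of losses of the second system in window $l$, and put
\[
r_l=\langle R'_l\rangle,\qquad
\hat r_l=\lfloor r_0+\dots+r_l\rfloor-\lfloor r_0+\dots+r_{l-1}\rfloor .
\]
In the $(c,K)$-queue fed by $A$, reject the first $\min(\hat r_l,N_{l+1})$ jobs
of window $l+1$. Admit every other job that finds room, and call the remaining
jobs \emph{overflows}.

The variable $R'_l$ does not involve the rows of the array after row $l$. So
$r_l$ is a function of $\xi$, $A$ and the rows $0,\dots,l$. Let $\cH_{j-1}$ be
generated by $\xi$, $A$, the rows before the window of job $j$, and the service
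times of the jobs before $j$. With this filtration we have defined a controlled
queue. From now on, $Q,q,X,\Pi$ refer to it.

In Steps 3--5 we fix a time $t\in[kb,(k+1)b)$ and put $u_l=t-lb$ and
$w_l=\bar G(u_l)$. The weights $w_l$ are nondecreasing, $w_{k+1}=1$, and
\begin{equation}\label{weights}
\sum_{l<k}w_l\le\sum_{j\ge1}\bar G(jb)\le n/b .
\end{equation}

\medskip\noindent\emph{Step 3: the infinite-server terms.}
Put
\[
V=\sum_{l<k}\sum_{i\le N_l}\one\{S_{l,i}>u_l\},\qquad
V'=\sum_{l<k}\sum_{i\le N'_l}\one\{S'_{l,i}>u_l\}.
\]
We claim that
\begin{equation}\label{step3}
X(t)\le V+O_*(b),\qquad\langle X'(t)\rangle\ge V-O_*(b),\qquad
V\le n+O_*(\sqrt n).
\end{equation}

A job from window $l<k$ has age in $(u_{l+1},u_l]$ at time $t$. So
$X'(t)\ge V'$, and
\[
X(t)-V\le N_k+\sum_{l<k}\sum_{i\le N_l}\one\{u_{l+1}<S_{l,i}\le u_l\}.
\]
Given $A$, the double sum has mean $\sum_{l<k}N_l(w_{l+1}-w_l)=O_*(b)$.
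Inequality \eqref{conc} with parameter $1$ gives the first claim.

For any sequence $(y_l)$,
\begin{equation}\label{layer}
\sum_{l<k}w_ly_l=\int\Bigl(\sum_{l<k:\;u_l<x}y_l\Bigr)G(dx),
\end{equation}
and the inner sum runs over at most $x/b$ consecutive indices. Now use
Lemma~\ref{lem:gauss}, Minkowski's inequality and the bound
$b^{1/4}\,\E\sqrt{S/b}\le\sqrt n\,b^{-1/4}\le b$. We obtain
\begin{align*}
\sum_{l<k}w_l(N_l-b)&=\sqrt{vb}\,\sum_{l<k}w_l\xi_l+O_*(b),\\
\sum_{l<k}w_l(zN'_l-b)&=\sqrt{zv'b}\,\sum_{l<k}w_l\xi'_l+O_*(b).
\end{align*}
Since $\E[\xi'_l\mid\cF]=\chi\xi_l$, and by \eqref{weights}, it follows that
\begin{equation}\label{arr}
\sum_{l<k}w_l\bigl(\langle N'_l\rangle-N_l\bigr)=O_*(b),\qquad
\sum_{l<k}w_l(N_l-b)=O_*(\sqrt n).
\end{equation}
If $S$ is constant, then $V=\sum_{l<k}w_lN_l$ and $V'=\sum_{l<k}w_lN'_l$, and
\eqref{step3} follows.

Otherwise $z\ge1$. Put
\[
V_0=\sum_{l<k}\sum_{i\le b}\one\{S_{l,i}>u_l\}.
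\]
Given $A$, the difference $V-V_0$ is a signed sum of independent indicators.
Their means add up to $\sum_{l<k}w_l|N_l-b|=O_*(n^{4/5})$, by \eqref{counts} and
\eqref{weights}. Inequality \eqref{conc} with parameter $n^{-2/5}$ gives
\begin{equation}\label{V}
V=V_0+\sum_{l<k}w_l(N_l-b)+O_*(b).
\end{equation}
Next, let $b'_l=\#\{i:J_{l,i}\le b\}$, so that $|b'_l-b/z|\le1$. Define $V'_0$
as $V'$ with $b'_l$ in place of $N'_l$. The same argument, given $A'$ and the
$U_l$, yields
\[
V'=V'_0+\sum_{l<k}w_l(N'_l-b'_l)+O_*(b).
\]
Every entry of the array is selected with probability $1/z$. Hence
$\langle V'_0\rangle=V_0$ and $\langle b'_l\rangle=b$. Together with \eqref{arr}
and \eqref{V}, this gives $\langle V'\rangle=V+O_*(b)$ and the second claim.

Finally, $\E V_0\le n$, so \eqref{conc} with parameter $n^{-1/2}$ gives
$V_0\le n+O_*(\sqrt n)$. The third claim follows from \eqref{arr} and \eqref{V}.

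\medskip\noindent\emph{Step 4: the rejection terms.}
Put $L=\sum_{l\le k}w_{l+1}r_l$. We claim that
\begin{equation}\label{step4}
\langle\Pi'(t)\rangle\le L,\qquad\Pi(t)\ge(1-\delta)L-O_*(b).
\end{equation}
A job lost in window $l$ contributes at most $w_{l+1}$ to $\Pi'(t)$, which gives
the first inequality. A job rejected in window $l+1<k$ contributes at least
$w_{l+1}$ to $\Pi(t)$. Therefore
\[
\Pi(t)\ge\sum_{l\le k-2}w_{l+1}\bigl(\hat r_l-(\hat r_l-N_{l+1})^+\bigr).
\]
Sums of $\hat r_l-r_l$ over consecutive indices have absolute value less than
$1$. So, as in \eqref{layer},
$|\sum_{l\le k-2}w_{l+1}(\hat r_l-r_l)|\le1$. Next, $r_l\le\langle N'_l\rangle$
implies
\[
(\hat r_l-N_{l+1})^+\le\delta r_l+
\bigl(|\langle N'_l\rangle-b|+|N_{l+1}-b|+1-\delta b\bigr)^+ .
\]
By \eqref{counts} and $\delta b\ge n^{\varepsilon/2}\sqrt b$, the last term is
$O_*(1/n)$. By \eqref{weights}, its weighted sum is $O_*(1)$. The terms of $L$
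with $l\ge k-1$ are $O_*(b)$, and \eqref{step4} follows.

\medskip\noindent\emph{Step 5: comparison of the queues.}
Put $\bar q(t)=\langle q'(t)\rangle$, so that $0\le\bar q\le z(K'-c')$. The
quantities $b$, $1/\delta$, $\delta(K-c)$ and $\delta(K'-c')$ are all $O(\eta)$.
Apply Lemma~\ref{lem:dec} to the second system, use $Q'\le c'+q'$, and apply
$\langle\cdot\rangle$. With \eqref{step3} and \eqref{step4}, this gives
\[
(1+\delta)L\ge Y-O_*(\eta),\qquad\text{where }
Y=V+G*\bar q(t)-zc'-\bar q(t).
\]
By \eqref{ccond} and \eqref{step3}, $Y^+=O_*(n^{3/5})$, so
$\delta Y^+=O_*(\eta)$. Since $(1-2\delta)/(1+\delta)$ lies in $[1-3\delta,1]$,
we obtain
\[
(1-2\delta)L\ge Y-O_*(\eta).
\]
For the controlled queue, Lemma~\ref{lem:dec}, \eqref{step3} and \eqref{step4}
give
\[
Q(t)\le V-(1-2\delta)L+G*q(t)+O_*(\eta).
\]
Put $e(t)=(q(t)-\bar q(t))^+$. Combining the last two displays, we get
\begin{equation}\label{key}
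Q(t)\le zc'+\bar q(t)+G*e(t)+\mathcal E(t),\qquad
\mathcal E(t)=O_*(\eta)\ \text{ uniformly in }t .
\end{equation}

\medskip\noindent\emph{Step 6: the errors do not accumulate.}
Since $q=(Q-c)^+$, $c\ge zc'+\Delta$ and $\bar q\ge0$, inequality \eqref{key}
gives
\[
e(t)\le\bigl(G*e(t)-\Delta/2\bigr)^++\bigl(\mathcal E(t)-\Delta/2\bigr)^+ .
\]
The last term has negligible mean, because $\Delta=n^{\varepsilon/2}\eta$. Also
$0\le e\le K-c\le n$, and $(x-\Delta/2)^+\le(1-\Delta/(2n))\,x$ for
$0\le x\le n$. Hence $e^*=\sup_t\E e(t)$ is finite and satisfies
\[
e^*\le\Bigl(1-\frac\Delta{2n}\Bigr)e^*
+\sup_t\E\bigl(\mathcal E(t)-\Delta/2\bigr)^+ .
\]
So $e^*$ is negligible. By \eqref{key} and Markov's inequality,
$\sup_t\P(Q(t)>zK'+\Delta/2)$ is negligible as well.

An overflow in window $k$ requires $Q(kb)+N_k>K\ge zK'+\Delta$. Since
$N_k=O_*(b)$, this event has negligible probability. By the Cauchy--Schwarz
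inequality, the mean number of overflows in window $k$ is negligible, uniformly
in $k$. The mean number of deliberate rejections before time $kb$ is at most
$\sum_{l<k}\E r_l\le z\,\E R'(kb)$.

By Lemma~\ref{lem:greedy}, the $(c,K)$ loss system fed by $A$ therefore
satisfies
\[
\E R(kb-)\le z\,\E R'(kb)+kn^{-\alpha}\qquad\text{for all }k,
\]
once $n\ge n_0$. Divide by $kb$ and let $k\to\infty$. Since $A'$ has rate $1/z$,
this proves (b). \qed

\subsection{Proof of Theorem \ref{thm:comp}(a)}

A small change of the interarrival distribution can be absorbed by a small extra
buffer.

\begin{lem}\label{lem:pert}
Let $\tau\sim F$ and $\tilde\tau\sim\tilde F$ be jointly defined, with means
$1$, second moments at most $m_2$, and $\E(\tau-\tilde\tau)^2\le s^2$. Let $A$
be an $F$-input and $\tilde A$ an $\tilde F$-input, with the same $\lambda$ and
$\mu_0$. Then, for every integer $D>m_2$ and all $G,c,K$,
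\[
\Lo(A;c,K+3D)\le\Lo(\tilde A;c,K)+\frac{s^2}{D-m_2}+Ce^{-D/C},
\]
where $C$ depends only on $\tilde F$.
\end{lem}

\begin{proof}
Let $\lambda=1$. We generate the two renewal processes step by step, keeping
current epochs $T$ and $\tilde T$, which start at the dummy value $0$. Put
$Y=T-\tilde T-D/2$. At each step draw a fresh copy of $(\tau,\tilde\tau)$ and
proceed as follows.
\begin{itemize}
\item If $|Y|\le D/2$, match the two current epochs and advance both.
\item If $Y>D/2$, leave $\tilde T$ unmatched and advance only $\tilde T$.
\item If $Y<-D/2$, leave $T$ unmatched and advance only $T$.
\end{itemize}
Each process receives i.i.d.\ intervals with the correct distribution.

The conditional mean increment of $Y^2$ is at most $s^2$ at a matching step, and
at most $-(D-m_2)$ at any other step. Stop when $T$ first exceeds $t$. Up to
then there are at most $A(t)+1$ matching steps. By optional stopping, the mean
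number of unmatched jobs of $A$ in $[0,t]$ is at most
\[
\frac{s^2(\E A(t)+1)+D^2/4}{D-m_2}.
\]

Give both inputs the same Poisson component, and match each of its points with
itself. Every matched pair satisfies $\tilde t_j\le t_j\le\tilde t_j+D$. This
remains true if the two sets of matched jobs are paired again in chronological
order, which we do. Give partners equal service times, and give all other jobs
independent ones.

Admit a job of $A$ exactly when it has a partner, the partner is admitted by the
$(c,K)$ loss system, and $\tilde A$ has at most $3D$ points in
$(\tilde t_j-D,\tilde t_j]$. This decision is predictable. By induction, each
admitted job starts service at most $D$ later than its partner. Indeed, when the
partner starts, at most $c-1$ earlier jobs remain in its system. So $D$ time
units later at most $c-1$ earlier jobs remain in ours, and our job has arrived.

Consequently, if an earlier job is present at time $t_j$, then its partner
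either was present at time $\tilde t_j-D$ or arrived in
$(\tilde t_j-D,\tilde t_j)$. An admitted job thus finds at most $K+3D-1$ others,
and we have defined a controlled $(c,K+3D)$-queue.

The rate of $\tilde A$ is at most $2$. By Chernoff's bound, the probability that
$\tilde A$ has more than $3D$ points in a given interval of length $D+1$ is
exponentially small in $D$. For the renewal component this concerns the lower
tail of a sum of positive variables, so it needs no moment assumption. By the
Cauchy--Schwarz inequality, the last admission condition rejects on average at
most $Ce^{-D/C}$ jobs per unit time. Add the three kinds of rejections and apply
Lemma~\ref{lem:greedy}.
\end{proof}

We now prove (a). For every $s>0$ there is a bounded $\tilde\tau>0$ with the
same mean and variance as $\tau$ and with $\E(\tau-\tilde\tau)^2\le s^2$. To
obtain it, replace $\tau$ on the event $\{\tau>x\}$ by a variable with values in
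$\{x,y\}$, for a suitable $y>x$, that has the same first two conditional
moments. Then $\E(\tau-\tilde\tau)^2\le2\E[\tau^2;\tau>x]$, which tends to $0$
as $x\to\infty$.

Do this for both $F$ and $F'$. The resulting inputs $\tilde A$ and $\tilde A'$
have the same rates and variabilities as $A$ and $A'$. Take
$D=\lfloor\varepsilon\sqrt n/(6(1+M))\rfloor$. Choose $s=s(\varepsilon,M)$ so
small that the error $\omega$ in Lemma~\ref{lem:pert} is at most
$\varepsilon/(3\sqrt n)$ for large $n$, in both applications below. Then
\begin{align*}
\Lo(A;c,K)&\le\Lo(A;c-3D,K)&&\text{by Lemma \ref{lem:greedy}}\\
&\le\Lo(\tilde A;c-3D,K-3D)+\omega&&\text{by Lemma \ref{lem:pert}}\\
&\le\Lo(\tilde A';c',K'+3D)+\omega+n^{-1}&&\text{by part (b)}\\
&\le\Lo(A';c',K')+2\omega+n^{-1}&&\text{by Lemma \ref{lem:pert}}.
\end{align*}
Part (b) applies with $M+1$ in place of $M$, since the remaining slack is at
least $\varepsilon\sqrt n/2\ge n^{9/20}$ for large $n$. This proves (a). \qed

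\section{Application to particular primary queues}

Throughout this section $F$ has finite variance, and $A$ is an $F$-input with
variability $v$ and load $n$.

\subsection{General service and buffer}

Let $\Lo^{\rm P}(n;c,K)$ be the loss probability, in the sense of $\Lo$, of the
M/G/c/K queue with load $n$ and the given service distribution.

\begin{cor}\label{cor}
Fix $F$, $M\ge1$ and $\varepsilon>0$, and put $\Delta=\varepsilon\sqrt n$. The
following hold for all large $n$, uniformly in $A$, in $G$, in $y\in[1/M,M]$ and
in $c\le K$ with $|c-n|,|K-n|\le M\sqrt n$. If $y\ge\max(1,v)$, then
\[
\Lo(A;c,K)\le\Lo^{\rm P}\Bigl(\frac ny;
\Bigl\lfloor\frac{c-\Delta}y\Bigr\rfloor,
\Bigl\lfloor\frac{K-\Delta}y\Bigr\rfloor\Bigr)+\frac\varepsilon{\sqrt n}.
\]
If $y\le\min(1,v)$, then
\[
\Lo(A;c,K)\ge\Lo^{\rm P}\Bigl(\frac ny;
\Bigl\lceil\frac{c+\Delta}y\Bigr\rceil,
\Bigl\lceil\frac{K+\Delta}y\Bigr\rceil\Bigr)-\frac\varepsilon{\sqrt n}.
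\]
For constant service the two conditions can be weakened to $y\ge v$ and
$y\le v$. If $F$ has finite moments of all orders and $\varepsilon<1/10$, one
may take $\Delta=n^{2/5+\varepsilon}$ and replace $\varepsilon/\sqrt n$ by
$1/n$.
\end{cor}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:comp} with a Poisson second input
and $z=y$. For the lower bound, take a Poisson first input with load $n/y$, the
second input $A$, and $z=1/y$. In both cases enlarge $M$ and decrease
$\varepsilon$ as needed.
\end{proof}

In particular, if $a=1$, then both bounds hold with $y=1$. In this regime, a
renewal input with coefficient of variation one can therefore be replaced by a
Poisson input, for every service distribution. The price is $o(\sqrt n)$ servers
and an error $o(1/\sqrt n)$ in the loss probability.

\subsection{Erlang model}

\begin{thm}\label{thm:erl}
Fix $F$ with finite variance and $M\ge1$. As $n\to\infty$,
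\[
H_{z_-}\Bigl(\frac{K-n}{\sqrt n}\Bigr)-o(1)\le\sqrt n\,\Lo(A;c,K)\le
H_{z_+}\Bigl(\frac{c-n}{\sqrt n}\Bigr)+o(1),
\]
uniformly over all $F$-inputs, all service distributions and all $c\le K$ with
$|c-n|,|K-n|\le M\sqrt n$. The upper bound holds for all $K\ge c$. If $F$ has
finite moments of all orders, the errors are $O(n^{-1/10+\varepsilon})$ for
every $\varepsilon>0$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:greedy},
\[
\Lo(A;K,K)\le\Lo(A;c,K)\le\Lo(A;c,c).
\]
By \cite{Sev}, $\Lo^{\rm P}(n;c,c)=\B(c,n)$ for every $G$. By \cite{Ja74},
\[
\sqrt n\,\B(c,n)=h\bigl((c-n)/\sqrt n\bigr)+O(n^{-1/2})
\]
uniformly for bounded $(c-n)/\sqrt n$. So if $y$ is bounded away from $0$ and
$\infty$, and $c''=c/y+O(\Delta+1)$ with $\Delta=O(\sqrt n)$, then
\begin{equation}\label{erl}
\sqrt n\,\B(c'',n/y)=H_y\Bigl(\frac{c-n}{\sqrt n}\Bigr)
+O\Bigl(\frac{\Delta+1}{\sqrt n}\Bigr).
\end{equation}
Apply Corollary~\ref{cor} to $\Lo(A;c,c)$ with $y=z_+$ and, if $a>0$, to
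$\Lo(A;K,K)$ with $y=z_-$. Since $\varepsilon$ is arbitrary, both bounds follow,
with the stated errors.

If $a=0$, then $z_-=0$. The throughput is at most $c\mu$, so
$\Lo(A;c,K)\ge(1-K/n)^+$, which is the lower bound.
\end{proof}

\subsection{Deterministic service}

\begin{thm}\label{thm:sharp}
Fix $F$ with finite variance, $M\ge1$ and $p\in(0,1]$, with $p<1$ if $a=0$. Let
$S=1/(p\mu)$ with probability $p$ and $S=0$ otherwise. As $n\to\infty$,
uniformly over $F$-inputs and $|c-n|\le M\sqrt n$,
\[
\sqrt n\,\Lo(A;c,c)=H_{1+p(v-1)}\Bigl(\frac{c-n}{\sqrt n}\Bigr)+o(1).
\]
\end{thm}

\begin{proof}
There is no buffer, so jobs with zero service time do not affect the others.
Whether a job is lost is independent of its own service time. Hence
$\Lo(A;c,c)$ equals the loss probability of the system that is offered only the
jobs with positive service time.

That system has constant service and load $n$. Its input is an independent
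$p$-thinning of $A$. This is an $F_p$-input, where $F_p$ is the distribution of
$p(\tau_1+\dots+\tau_\nu)$ and $\nu$ is geometric with mean $1/p$. The variance
of $F_p$ is $1+p(a^2-1)>0$. The variability of the thinned input is
$y=1+p(v-1)$, which is bounded away from $0$ and $\infty$. Since service is
constant, both bounds of Corollary~\ref{cor} apply with this $y$, and
\eqref{erl} completes the proof.
\end{proof}

Take $\mu_0=0$ and $a>0$. Theorems~\ref{thm:erl} and~\ref{thm:sharp} show that,
in the square-root regime, constant service asymptotically gives the largest
loss probability of the GI/G/c/c system if $a>1$, and the smallest if $a<1$. In
both cases the opposite end of the range is Erlang's formula, which is
approached as $p\to0$.

\subsection{Proof of the stability thresholds}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Eventually $\mu_0\le\lambda$, so the auxiliary input is an $F$-input. Its load
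is $n=\rho+\mu_0/\mu$. We have $v\to a^2$, $(c-n)/\sqrt n\to\beta-\theta$, and
\begin{equation}\label{ratio}
\frac{(\lambda+\mu_0)\Ploss}{\mu_0}
=\sqrt n\,\Lo(A;c,K)\Bigl(\frac1\theta+o(1)\Bigr).
\end{equation}

In case (i), Theorem~\ref{thm:erl} bounds the upper limit of \eqref{ratio} by
$H_{z_+}(\beta-\theta)/\theta<1$. So \eqref{AM} eventually holds, and the system
is stable by \cite{AM}.

In case (ii), $H_{z_-}$ is nonincreasing, so the lower limit of \eqref{ratio} is
at least $H_{z_-}(\beta+\gamma-\theta)/\theta>1$. The system is eventually
unstable by Remark~\ref{rem:unst}.

In case (iii), condition \eqref{reg} holds because $\P(S=0)>0$. By
Theorem~\ref{thm:sharp}, \eqref{ratio} converges to $H_z(\beta-\theta)/\theta$.
This is less than $1$ for $\theta>\theta_z(\beta)$ and greater than $1$ for
$\theta<\theta_z(\beta)$, and we conclude as before.
\end{proof}

\section{Conclusion}

For many-server systems in the square-root regime, the insensitive stability
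condition of the Erlang model extends to renewal inputs of finite variance as a
pair of explicit thresholds. They require only two moments of the interarrival
time and the mean service time. Without a buffer, the gap between them is
exactly the effect that the shape of the service distribution can have. The
underlying comparison theorem concerns ordinary GI/G/c/K loss systems and is
uniform in the service distribution.

Our results are asymptotic, and we give no numerical value for $n_0$. With a
buffer of order $\sqrt\rho$, the explicit thresholds remain valid, but we have
not shown that they are sharp. Corollary~\ref{cor} bounds that case by M/G/c/K
queues, and we leave open which service distributions are extremal for them.

\begin{thebibliography}{99}

\bibitem{Af} L.~G. Afanaseva. Stability conditions for retrial queueing systems
with regenerative input flow. \emph{J. Math. Sci.} 254 (2021), 446--455.

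\bibitem{AGN01} J.~R. Artalejo, A.~G\'omez-Corral and M.~F. Neuts. Analysis of
multiserver queues with constant retrial rate. \emph{European J. Oper. Res.} 135
(2001).

\bibitem{AM} K.~Avrachenkov and E.~Morozov. Stability analysis of GI/G/c/K
retrial queue with constant retrial rate. INRIA Research Report 7335,
arXiv:1007.1548 (2010). Journal version: \emph{Math. Methods Oper. Res.} 79
(2014), 273--291. Numbering refers to the report.

\bibitem{AJL13} F.~Avram, A.~J.~E.~M. Janssen and J.~S.~H. van Leeuwaarden. Loss
systems with slow retrials in the Halfin--Whitt regime. \emph{Adv. Appl.
Probab.} 45 (2013).

\bibitem{Bo76} A.~A. Borovkov. \emph{Stochastic Processes in Queueing Theory}.
Springer, 1976.

\bibitem{F86} G.~Fayolle. A simple telephone exchange with delayed feedbacks. In
\emph{Teletraffic Analysis and Computer Performance Evaluation}, North-Holland,
1986.

\bibitem{Fr80} A.~A. Fredericks. Congestion in blocking systems: a simple
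approximation technique. \emph{Bell System Tech. J.} 59 (1980).

\bibitem{Gut} A.~Gut. \emph{Stopped Random Walks}, 2nd ed. Springer, 2009.

\bibitem{HH} P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its
Application}. Academic Press, 1980.

\bibitem{Ja74} D.~L. Jagerman. Some properties of the Erlang loss function.
\emph{Bell System Tech. J.} 53 (1974).

\bibitem{JL13} A.~J.~E.~M. Janssen and J.~S.~H. van Leeuwaarden. Staffing
many-server systems with admission control and retrials. arXiv:1302.3006 (2013).

\bibitem{LW14} A.~A. Li and W.~Whitt. Approximate blocking probabilities in loss
models with independence and distribution assumptions relaxed.
\emph{Performance Evaluation} 80 (2014).

\bibitem{Lo70} G.~Lorden. On excess over the boundary. \emph{Ann. Math.
Statist.} 41 (1970).

\bibitem{PR10} A.~A. Puhalskii and J.~E. Reed. On many-server queues in heavy
traffic. \emph{Ann. Appl. Probab.} 20 (2010), 129--195.

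\bibitem{Re09} J.~Reed. The G/GI/N queue in the Halfin--Whitt regime. \emph{Ann.
Appl. Probab.} 19 (2009).

\bibitem{Sev} B.~A. Sevastyanov. An ergodic theorem for Markov processes and its
application to telephone systems with refusals. \emph{Theory Probab. Appl.} 2
(1957).

\bibitem{So79} D.~Sonderman. Comparing multi-server queues with finite waiting
rooms, I and II. \emph{Adv. Appl. Probab.} 11 (1979).

\bibitem{WC26} M.~Wang and P.~Chakraborty. Volterra--Skorokhod reflection and
fluid limits of loss queues. arXiv:2610.22607 (2026).

\bibitem{W84} W.~Whitt. Heavy-traffic approximations for service systems with
blocking. \emph{AT\&T Bell Labs. Tech. J.} 63 (1984).

\bibitem{W04} W.~Whitt. A diffusion approximation for the G/GI/n/m queue.
\emph{Oper. Res.} 52 (2004).

\bibitem{W05} W.~Whitt. Heavy-traffic limits for the $G/H_2^*/n/m$ queue.
\emph{Math. Oper. Res.} 30 (2005).

\bibitem{Wo77} R.~W. Wolff. The effect of service time regularity on system
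performance. In \emph{Computer Performance}, North-Holland, 1977.

\end{thebibliography}

\end{document}
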